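# Estimation of a component density in a two-class mixture model under unknown Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a single vector of $n$ two-sided $p$-values. The null test statistics, in proportion $\theta$, are jointly Gaussian with unknown correlations. The other $p$-values are drawn independently from a $\beta$-Hölder density $f$ that vanishes on a known neighbourhood of $1$. The dependence is restricted only by a profile $\Lambda$: apart from $O(n)$ pairs, at most a fraction $e^{-\Lambda(s)}$ of the pairs have absolute correlation at least $1-s^2$. We prove that $f$ has a uniformly consistent pointwise estimator if and only if the Dudley-type integral $\int_0^1\sqrt{\Lambda}$ diverges. When $s^2\Lambda(s)$ has a limit at $0$, we determine the exponent of the minimax pointwise quadratic risk for $(1-\theta)f$. It is the smaller of $2\beta/(2\beta+1)$ and an explicit harmonic measure. In particular, arbitrary correlations bounded away from $\pm1$ cost nothing in this rate. If the eigenvalues of the correlation matrix are bounded below, a data-driven bandwidth attains the usual adaptive rate. When the limit is finite, the normalised density $f$ admits no polynomial rate.

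## 1 Introduction

This article deals with $p$-values $X_1,\dots,X_n$ whose common marginal density is
$$g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].\tag{1}$$
The proportion $\theta$ of true null hypotheses and the alternative density $f$ are unknown. For identifiability, $f$ belongs to the set $\mathcal F_\delta$ of densities that vanish on $[1-\delta,1]$. The goal is to estimate the second component at a point when the tests are strongly dependent, in a way that is neither known nor estimable from replicates.

For independent $p$-values the problem is well understood. Robin *et al.* [21] and Nguyen and Matias [19] studied weighted kernel estimators. Chagny, Channarond, Hoang and Roche [6], whose paper is our starting point, reached the quadratic risk $(\log n/n)^{2\beta/(2\beta+1)}$ without knowing the smoothness $\beta$. Their method reads the height $\theta$ of the null component in the window $[1-\delta,1]$ and removes it everywhere else.

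This fails under strong dependence. If the null statistics have a common correlation $\rho>0$, their histogram converges to $\mathcal N(\sqrt\rho\,W,1-\rho)$, where $W$ is random. The null component present in the sample is then far from uniform, although (1) still holds.

Efron [10, 11] proposed to fit a Gaussian *empirical null* on a central window assumed free of signal. For general correlations the empirical null is a random Hermite series; see Schwartzman [23] and Azriel and Schwartzman [1]. Sun and Stephens [24], whose aim is the closest to ours, fit a truncation of this series together with the signal distribution and assess the method numerically. The theory we know of covers parametric empirical nulls (Carpentier *et al.* [5], Roquain and Verzelen [22]), covariances that are known or estimated from replicates (Fan *et al.* [12, 13]), and marginal density estimation under weak dependence (Bertin and Klutchnikoff [4]). Dobriban [7] and Lei [15] recently showed that Gaussian dependence can also break the Benjamini–Hochberg guarantee.

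Here we determine when the window identifies the whole empirical null, and at what statistical cost. Suppose that, apart from $O(n)$ pairs, at most a fraction $e^{-\Lambda(s)}$ of the pairs of tests satisfy $|\rho_{ij}|\ge1-s^2$. The non-null $p$-values are i.i.d., with a Hölder density in $\mathcal F_\delta$. Write $q=(1-\theta)f$. Divided by the density of the pooled sample, $q$ gives the local proportion of true discoveries. At any point $x_0\in(0,1-\delta)$ we obtain the following.

* Uniformly consistent estimation of $f(x_0)$, or of $q(x_0)$, is possible if and only if $\int_0^1\sqrt{\Lambda(s)}\,ds=\infty$ (Theorem 2). Only monotonicity of $\Lambda$ is assumed.
* If $s^2\Lambda(s)\to r^2$, the minimax quadratic risk for $q(x_0)$ is $n^{-\min\{2\beta/(2\beta+1),\,\alpha_r\}+o(1)}$. Here $\alpha_r$ is the harmonic measure of the window, on the scale of the test statistics, in a strip of half-width $r$. For finite $r$, the risk for $f(x_0)$ is $n^{-o(1)}$ (Theorem 3).
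* If the eigenvalues of the correlation matrix are bounded below, an explicit adaptive estimator of $q(x_0)$ has the rate obtained in [6] under independence (Corollary 1). This covers factor models with any number of factors and idiosyncratic variances bounded below.

Several ideas come from elsewhere. Berman [2, 3] used second moments of Fourier transforms to show that occupation densities of irregular Gaussian processes are analytic, and deduced that the paths are unbounded. The integral has the form of Dudley's entropy bound [9]. Uniqueness from a window rests on a theorem of Levinson [17]. Harmonic measure is the classical gauge of the instability of analytic continuation [25], and we reach it through the duality of optimal recovery [8]. The bandwidth rule is Lepski's [16]. Our contribution is the two sharp characterisations, including lower bounds realised by Gaussian vectors with exactly standard marginals.

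Section 2 describes the model and the estimators, and Section 3 selects the bandwidth. Section 4 studies the extrapolation of the null component and states the minimax results. All proofs are in Section 5.

## 2 Collection of kernel estimators under dependence

### 2.1 Model and assumptions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_s=\varphi(\cdot/s)/s$. Put $p(z)=2(1-\Phi(|z|))$, and let $z(\cdot)$ be the inverse of $p$ on $[0,\infty)$. Fix $\delta\in(0,1)$ and $x_0\in(0,1-\delta)$, and set
$$a=z(1-\delta),\qquad z_0=z(x_0)>a,\qquad T_i=z(X_i).$$

**(A1)** The vector $Z$ has law $\mathcal N(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an $n\times n$ correlation matrix. The labels $H_i$ are i.i.d. Bernoulli$(1-\theta)$, the $Y_i$ are i.i.d. with density $f$, and $Z,H,Y$ are independent. We observe only $X_i=(1-H_i)p(Z_i)+H_iY_i$, for $i\le n$.

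**(A2)** Let $d_{ij}=\sqrt{1-|\rho_{ij}|}$. For a fixed nonincreasing $\Lambda:(0,1)\to[0,\infty]$ and a fixed integer $B\ge1$,
$$\#\{(i,j):d_{ij}\le s\}\le n^2e^{-\Lambda(s)}+Bn\qquad\text{for all }s\in(0,1).$$

**(A3)** We have $\theta\in[\tau,1-\tau]$ for a fixed $\tau\in(0,1/2)$. Moreover $f\in\mathcal F_\delta$ and $\|f\|_{C^\beta}\le\mathcal L$.

With $k=\lceil\beta\rceil-1$, the norm $\|f\|_{C^\beta}$ is $\max_{j\le k}\|f^{(j)}\|_\infty$ plus the $(\beta-k)$-Hölder seminorm of $f^{(k)}$. We take $\mathcal L$ large enough that some $f_0\in\mathcal F_\delta$, positive on $[0,1-\delta)$, has norm less than $\mathcal L$.

The term $Bn$ in (A2) covers the diagonal and, when $B>1$, allows arbitrary local correlations. The case $\Lambda=\infty$ on $(0,s_0)$ and $\Lambda=0$ elsewhere allows every matrix with $|\rho_{ij}|\le1-s_0^2$ off the diagonal.

Let $\Theta_n$ be the set of triples $(\theta,f,\Sigma)$ satisfying (A2) and (A3). The minimax risks are
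$$R_n^q=\inf_{\hat q}\sup_{\Theta_n}\mathbb E\big[(\hat q-q(x_0))^2\big],\qquad R_n^f=\inf_{\hat f}\sup_{\Theta_n}\mathbb E\big[(\hat f-f(x_0))^2\big].$$
Constants $c,C>0$ may depend on all the fixed quantities, but not on $n$ or on the element of $\Theta_n$.

### 2.2 Construction of the estimators

Write $\psi^*(\xi)=\int e^{i\xi z}\psi(z)\,dz$. Extend $\Lambda$ by $0$ on $[1,\infty)$, and define
$$w(\xi)=\Big(\int_0^\infty e^{-t-\Lambda(\sqrt t/|\xi|)}\,dt\Big)^{1/2},\qquad \|v\|_w=\int_{\mathbb R}|v(\xi)|\,w(\xi)\,d\xi .$$
The weight $w$ is even, takes values in $(0,1]$, and is nonincreasing on $(0,\infty)$. The next lemma shows that dependence mainly affects the low frequencies of the null sample.

**Lemma 1.** *Assume (A1), (A2) and $\Lambda(0+)=\infty$. For every real $\psi\in L^1\cap L^2(\mathbb R)$,*
$$\mathbb E\Big[\Big(\frac1n\sum_{i=1}^n(1-H_i)\psi(Z_i)\Big)^2\Big]\le\frac Bn\|\psi\|_2^2+\|\psi^*\|_w^2 .$$

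We therefore subtract from a kernel a function that has nearly the same low frequencies and is supported in the window. Let $\mathcal U$ be the set of real, even, square integrable functions that vanish outside $(-a,a)$. For $u\in\mathcal U$ and $K_h=K(\cdot/h)/h$, set
$$\hat q_h=\frac1{2\varphi(z_0)\,n}\sum_{i=1}^n\big\{K_h(T_i-z_0)-u(T_i)\big\}.\tag{2}$$
Non-null observations never contribute to the second term. The quality of $u$ is measured by
$$D_n(u)=n^{-1/2}\|u\|_2+\|u^*-2\cos(z_0\,\cdot)\|_w .$$

### 2.3 Risk bound

Let $\ell\ge\beta$ be an integer, and let $h_0=\min(1,z_0/2)$.

**(A4)** The kernel $K$ is bounded and supported in $[-1,1]$. It satisfies $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<\ell$.

**(A5)** $\int|\xi|^\ell w(\xi)\,d\xi<\infty$.

By Lemma 2 below, (A5) holds whenever $\liminf_{s\to0}s^2\Lambda(s)>0$. It implies $\Lambda(0+)=\infty$, since $w^2\ge e^{-\Lambda(0+)}$.

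**Proposition 1.** *Under (A1)–(A5), for all $h\le h_0$ and $u\in\mathcal U$,*
$$\mathbb E\big[(\hat q_h-q(x_0))^2\big]\le C\Big\{h^{2\beta}+\frac1{nh}+D_n(u)^2\Big\}.$$

The first two terms are the usual squared bias and variance. The third is the price of dependence. It involves neither $h$ nor $\beta$, so $u$ and $h$ can be chosen separately.

## 3 Adaptive pointwise estimation

Let $\mathcal H_n$ be the set of powers of $2$ in $[\log n/n,h_0]$. Put $V(h)=\kappa\log n/(nh)$ with $\kappa\ge1$, and
$$\hat h=\max\big\{h\in\mathcal H_n:\ (\hat q_h-\hat q_{h'})^2\le V(h')\text{ for all }h'\in\mathcal H_n,\ h'\le h\big\}.$$

**Theorem 1.** *Assume (A1)–(A5). Let $u\in\mathcal U$ and $\varepsilon_n=(\log n/n)^{\beta/(2\beta+1)}+D_n(u)$. For $n$ large enough, the following hold.*

*(i) $\mathbb P\big(|\hat q_{\hat h}-q(x_0)|>C\sqrt\kappa\,\varepsilon_n\big)\le C/\kappa$, where $C$ does not depend on $\kappa$.*

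*(ii) Suppose also that all eigenvalues of $\Sigma$ are at least $s_0^2>0$. If $\kappa$ exceeds a constant depending on $s_0,x_0,\beta,\mathcal L$ and $K$, then $\mathbb E[(\hat q_{\hat h}-q(x_0))^2]\le C\kappa\,\varepsilon_n^2$.*

Part (i) uses only pairwise information. The eigenvalue condition in (ii) provides the exponential deviation bounds needed for the quadratic risk.

## 4 Extrapolation of the null component and minimax rates

### 4.1 A criterion for consistency

**Theorem 2.** *Let $\Lambda$ be any nonincreasing profile, and let $\beta>0$.*

*(i) If $\int_0^1\sqrt{\Lambda(s)}\,ds=\infty$, then $R_n^q\to0$ and $R_n^f\to0$.*

*(ii) If $\int_0^1\sqrt{\Lambda(s)}\,ds<\infty$, then $\inf_nR_n^q>0$ and $\inf_nR_n^f>0$.*

When the tests are spread evenly over a homogeneous metric space, $\Lambda$ plays the role of its metric entropy. A finite Dudley integral allows a cluster of null statistics to form a bounded Gaussian field. Such a cluster can fall entirely outside the window and look like a smooth signal. The theorem says that consistency holds as soon as the profile excludes this mechanism.

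### 4.2 Cost of the extrapolation

For $0<r<\infty$, let $\alpha_r$ be the harmonic measure of $[-a,a]$ in the slit strip $\{|\operatorname{Im}z|<r\}\setminus[-a,a]$. This is the bounded harmonic function equal to $1$ on the slit and to $0$ on the two boundary lines. We check in Section 5.6 that, for real $z>a$,
$$\alpha_r(z)=\frac{\int_z^\infty\big(\cosh\frac{\pi t}r-\cosh\frac{\pi a}r\big)^{-1/2}dt}{\int_a^\infty\big(\cosh\frac{\pi t}r-\cosh\frac{\pi a}r\big)^{-1/2}dt}\le e^{-\pi(z-a)/(2r)}.\tag{3}$$
We set $\alpha_0=0$ and $\alpha_\infty=1$.

Let $(L_k)$ be the orthonormal Legendre polynomials on $[-a,a]$, and define
$$u_n^{\rm pol}=\mathbf 1_{(-a,a)}\sum_{k<N}\{L_k(z_0)+L_k(-z_0)\}L_k,\qquad N=\Big\lceil\frac{\log n}{(4\ell+2)\log(4z_0/a)}\Big\rceil .$$
Using this function in (2) amounts to fitting a polynomial in the window and extrapolating it to $z_0$. It does not depend on $\Lambda$.

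**Proposition 2.** *Suppose that $s^2\Lambda(s)\to r^2$ as $s\to0$.*

*(i) If $0<r<\infty$, there are $u_n\in\mathcal U$, depending only on $\Lambda,\delta,x_0$ and $n$, such that $D_n(u_n)^2\le n^{-\alpha_r(z_0)+o(1)}$.*

*(ii) If $r=\infty$, then $D_n(u_n^{\rm pol})^2\le Cn^{-2\ell/(2\ell+1)}$.*

### 4.3 Convergence rates

**Theorem 3.** *Let $\beta>0$, and suppose that $s^2\Lambda(s)\to r^2$ as $s\to0$, with $r\in[0,\infty]$.*

*(i) We have*
$$\lim_{n\to\infty}\frac{\log(1/R_n^q)}{\log n}=\min\Big\{\frac{2\beta}{2\beta+1},\ \alpha_r(z_0)\Big\}.$$

*(ii) If $\alpha_r(z_0)>2\beta/(2\beta+1)$, and in particular if $r=\infty$, then $R_n^q\asymp n^{-2\beta/(2\beta+1)}$.*

*(iii) If $r<\infty$, then $\log R_n^f/\log n\to0$.*

For $0<r<\infty$, the function $\alpha_r$ decreases from $1$ to $0$ on $(a,\infty)$. Dependence thus costs nothing in rate up to a critical distance from the window. Beyond that distance the exponent no longer depends on $\beta$. Part (iii) explains why we state rates for $q$: the normalising constant $1-\theta$ requires extrapolation to arbitrarily distant points.

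All the regimes occur in the family $\Lambda(s)\sim s^{-2}\log(1/s)^{-\gamma}$, as $s\to0$.

| Profile | Minimax risk $R_n^q$ |
|---|---|
| $\gamma<0$ | of order $n^{-2\beta/(2\beta+1)}$ |
| $\gamma=0$ | $n^{-\min\{2\beta/(2\beta+1),\,\alpha_1(z_0)\}+o(1)}$ |
| $0<\gamma\le2$ | tends to $0$, more slowly than any power of $n$ |
| $\gamma>2$ | bounded away from $0$ |

**Corollary 1.** *Assume (A1), (A3) and (A4) with $0<\beta\le\ell$. Suppose only that the eigenvalues of $\Sigma$ are at least $s_0^2>0$. With $u=u_n^{\rm pol}$, a fixed $\kappa$ as in Theorem 1(ii), and $n$ large enough,*
$$\mathbb E\big[(\hat q_{\hat h}-q(x_0))^2\big]\le C\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+1)}.$$

**Remark 1.** The bound (4) below uses nothing about the non-null $p$-values except that they avoid the window. It compares $\hat q_h$ with the kernel estimator that knows the labels. It remains valid if the $Y_i$ depend on each other and on $Z$.

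**Remark 2.** The window must be known and exactly free of signal, and the constants may be large. For finite $r$ the estimator uses $\Lambda$. When $r=\infty$, the normalised value $f(x_0)$ is consistently estimable by Theorem 2, but we do not determine its rate.

## 5 Proofs

The following lemma is proved in Section 5.6.

**Lemma 2.** *(i) If $\int_0^1\sqrt\Lambda=\infty$, then $\int_1^\infty\xi^{-2}\log(1/w(\xi))\,d\xi=\infty$.*

*(ii) If $r'>0$ and $\liminf_{s\to0}s^2\Lambda(s)>r'^2$, then $w(\xi)\le Ce^{-r'|\xi|}$.*

### 5.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* It suffices to bound $n^{-2}\sum_{i,j}|\mathbb E\,\psi(Z_i)\psi(Z_j)|$. Set aside the $\min(Bn,n^2)$ ordered pairs with the smallest $d_{ij}$. By the Cauchy–Schwarz inequality, each contributes at most $\|\psi\|_2^2$ to the sum.

Let $\mathcal R$ be the set of remaining pairs. By (A2), $\#\{(i,j)\in\mathcal R:d_{ij}\le s\}\le n^2e^{-\Lambda(s)}$ for all $s>0$. Hence $d_{ij}>0$ on $\mathcal R$, and
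$$\frac1{n^2}\sum_{\mathcal R}e^{-d_{ij}^2\xi^2}=\int_0^\infty e^{-t}\,\frac{\#\{(i,j)\in\mathcal R:d_{ij}^2\xi^2\le t\}}{n^2}\,dt\le w(\xi)^2 .$$
The characteristic function of $(Z_i,Z_j)$ at $(\xi,\xi')$ is positive and at most $e^{-d_{ij}^2(\xi^2+\xi'^2)/2}$. Fourier inversion of the joint density gives, on $\mathcal R$,
$$|\mathbb E\,\psi(Z_i)\psi(Z_j)|\le\iint|\psi^*(\xi)\psi^*(\xi')|\,e^{-d_{ij}^2\xi^2/2}e^{-d_{ij}^2\xi'^2/2}\,d\xi\,d\xi' .$$
By Cauchy–Schwarz, the sum over $\mathcal R$ of the product of the two exponentials is at most $n^2w(\xi)w(\xi')$. The lemma follows. ∎

*Proposition 1.* Put $\psi_h(z)=K_h(|z|-z_0)$. Since $z(Y_i)\ge a$, we have $2\varphi(z_0)\hat q_h=A_h+N_h$, where
$$A_h=\frac1n\sum_iH_iK_h(z(Y_i)-z_0),\qquad N_h=\frac1n\sum_i(1-H_i)(\psi_h-u)(Z_i).$$
The term $A_h$ is an i.i.d. kernel estimator at $z_0$ of $t\mapsto2\varphi(t)q(p(t))$. This function has bounded $C^\beta$ norm on $[z_0/2,3z_0/2]$. So $A_h$ has bias $O(h^\beta)$ and variance $O(1/(nh))$.

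Next, $\|\psi_h\|_2^2\le C/h$ and $\psi_h^*(\xi)=2\int K(y)\cos(\xi z_0+\xi hy)\,dy$. By Taylor's formula and (A4), $|\psi_h^*(\xi)-2\cos(\xi z_0)|\le C|h\xi|^\ell$. Lemma 1 and (A5) yield
$$\mathbb E[N_h^2]\le C\big\{(nh)^{-1}+h^{2\ell}+D_n(u)^2\big\}.\tag{4}$$
Since $h^{2\ell}\le h^{2\beta}$, the proposition follows. ∎

The same argument applied to $\psi_h-\psi_{h'}$, in which $u$ cancels, gives
$$\mathbb E\big[(\hat q_h-\hat q_{h'})^2\big]\le C\{h^{2\beta}+(nh')^{-1}\}\qquad\text{for }h'\le h\le h_0.\tag{5}$$

### 5.2 Proof of Theorem 1

Let $h_n$ be the largest element of $\mathcal H_n$ not exceeding $(\log n/n)^{1/(2\beta+1)}$. For large $n$ it is at least half this value. Then $V(h_n)\le2\kappa\varepsilon_n^2$, and $\mathbb E[(\hat q_{h_n}-q(x_0))^2]\le C\varepsilon_n^2$ by Proposition 1. Define
$$\Omega=\big\{(\hat q_{h_n}-\hat q_h)^2\le V(h)\text{ for all }h\in\mathcal H_n,\ h\le h_n\big\}.$$
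On $\Omega$ we have $\hat h\ge h_n$, and therefore $(\hat q_{\hat h}-\hat q_{h_n})^2\le V(h_n)$.

(i) By (5) and Markov's inequality,
$$\mathbb P(\Omega^c)\le\frac C\kappa\sum_{h\in\mathcal H_n,\,h\le h_n}\Big(\frac h{h_n}+\frac1{\log n}\Big)\le\frac C\kappa .$$
Markov's inequality for $(\hat q_{h_n}-q(x_0))^2$ completes the proof.

(ii) Write $Z=M+s_0\zeta$, with $M\sim\mathcal N(0,\Sigma-s_0^2I)$ and $\zeta\sim\mathcal N(0,I)$ independent. Given $M$, the $T_i$ are independent. Their densities have uniformly bounded $C^\beta$ norms on $[z_0/2,3z_0/2]$.

For $h\le h_n$, the conditional mean of $\hat q_{h_n}-\hat q_h$ is therefore at most $Ch_n^\beta\le C\sqrt{V(h)/\kappa}$ in absolute value. Its conditional variance and each of its $n$ summands are $O(1/(nh))$. As $nh\ge\log n$, Bernstein's inequality gives
$$\mathbb P(\Omega^c)\le2|\mathcal H_n|\,n^{-c\sqrt\kappa}\le Cn^{-3}$$
for large $\kappa$. Since $|\hat q_{\hat h}-\hat q_{h_n}|\le Cn$ always, we obtain $\mathbb E[(\hat q_{\hat h}-\hat q_{h_n})^2]\le V(h_n)+C/n$. ∎

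### 5.3 Proof of Theorem 2

#### Part (i)

We use Levinson's theorem ([17]; see [14, Chapter VII.A]). It states that if a finite complex measure $\mu$ on $\mathbb R$ satisfies
$$\int_1^\infty\xi^{-2}\log\frac1{|\mu|([\xi,\infty))}\,d\xi=\infty,$$
and its Fourier transform vanishes on an interval of positive length, then $\mu=0$.

We claim that $\{u^*:u\in C_c^\infty(-a,a)\}$ is dense in $L^1(w\,d\xi)$. Let $b\in L^\infty$ satisfy $\int u^*bw=0$ for all such $u$. Take a nonzero $\chi\in C_c^\infty(-a/2,a/2)$. Testing against translates of $\chi$ shows that the Fourier transform of the measure $\chi^*bw\,d\xi$ vanishes on $(-a/2,a/2)$. The total variation of this measure on $[\xi,\infty)$ is at most $Cw(\xi)$. By Lemma 2(i) and Levinson's theorem, the measure is zero. Since $\chi^*$ has isolated zeros, $b=0$ almost everywhere. The Hahn–Banach theorem proves the claim.

Now let $\psi\in C_c^\infty(\mathbb R)$ be real and even, and let $\eta>0$. Choose $u\in C_c^\infty(-a,a)$ with $\|\psi^*-u^*\|_w\le\eta$. Taking the real and even part of $u$ does not increase this norm, so we may assume $u\in\mathcal U$. Splitting according to the labels and using Lemma 1, we get, uniformly on $\Theta_n$,
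$$\mathbb E\Big[\Big(\frac1n\sum_i(\psi-u)(T_i)-\int_0^1\psi(z(x))q(x)\,dx\Big)^2\Big]\le2\eta^2+O(1/n).$$
Thus the minimax risk for each integral $\int\psi(z(x))q(x)\,dx$ tends to zero.

If $\psi\circ z$ is a probability density concentrated near $x_0$, this integral is uniformly close to $q(x_0)$. If $0\le\psi\le1$ and $\psi=1$ on $[-y,y]$, it is within $\mathcal L\,p(y)$ of $1-\theta$. So $q(x_0)$ and $1-\theta$ both have uniformly consistent estimators in quadratic mean. Truncate them to $[0,\mathcal L]$ and $[\tau,1]$ respectively. Their ratio is then uniformly consistent for $f(x_0)$. ∎

#### Part (ii)

*Step 1: a bounded Gaussian field.* Put $m_j=\lceil\exp(\Lambda(2^{-j-1})+j^2)\rceil$. Since $\Lambda$ is monotone and $\int\sqrt\Lambda<\infty$,
$$\sum_{j\ge1}2^{-j}\sqrt{2\log(2m_j)}<\infty.\tag{6}$$
Let $W$ and $\zeta_{j,k}$, for $j\ge1$ and $k\le m_j$, be independent standard normal variables. Fix $b>0$ with $2b<z_0-a$ and $1/(4b)\ge\mathcal L+1$. We have $\mathbb E\max_k|\zeta_{j,k}|\le\sqrt{2\log(2m_j)}$. By (6), we can choose $J\ge1$ such that
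$$S=\sum_{j\ge J}2^{-j}\max_k|\zeta_{j,k}|\quad\text{satisfies}\quad\mathbb P(S\le b)\ge1/2.$$
For $t\in\prod_{j\ge J}\{1,\dots,m_j\}$, set
$$G(t)=c_JW+\sum_{j\ge J}2^{-j}\zeta_{j,t_j},\qquad c_J^2=1-\sum_{j\ge J}4^{-j}>0 .$$
Each $G(t)$ is standard normal. The correlation of $G(t)$ and $G(t')$ is $1-d(t,t')^2\ge0$, where $d(t,t')^2=\sum_{j:\,t_j\ne t'_j}4^{-j}$. If $t$ and $t'$ are independent and uniform, then
$$\mathbb P\big(d(t,t')<2^{-j}\big)\le1/m_j\qquad(j\ge J).\tag{7}$$

*Step 2: its occupation density.* For uniform $t$, let $\lambda$ be the conditional law of $G(t)-c_JW$ given $\zeta$. By (7),
$$\mathbb E|\lambda^*(\xi)|^2=\mathbb E\,e^{-\xi^2d(t,t')^2}\le e^{-j^2}+e^{-4^{-j}\xi^2}\qquad(j\ge J).$$
Taking $4^j\le|\xi|<4^{j+1}$ shows that this decays faster than any power of $|\xi|$. Hence $\int|\xi|^k|\lambda^*(\xi)|\,d\xi<\infty$ almost surely for every $k$, and $\lambda$ has a $C^\infty$ density.

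On $\{S\le b\}$ this density is supported in $[-b,b]$, so it exceeds $1/(4b)$ on a nonempty open set. With positive conditional probability, $z_0-c_JW$ falls in that set. In that case all the $G(t)$ lie in $[z_0-2b,z_0+2b]\subset(a,\infty)$. The conditional density of $p(G(t))$ given $(W,\zeta)$ is then
$$\nu(x)=\frac{\lambda(z(x)-c_JW)}{2\varphi(z(x))} .$$
It is smooth and compactly supported in $(0,1-\delta)$. Since $2\varphi\le1$, for $A$ large the event
$$E=\{\nu\in\mathcal F_\delta,\ \ \nu(x_0)\ge\mathcal L+1,\ \ \|\nu\|_{C^\beta}\le A\}$$
has probability $p_0>0$.

*Step 3: a prior on $\Sigma$.* Take $\theta=1/2$ and $f=f_0$. Independently for each $i$, with probability $\varepsilon$ let $Z_i=G(t^{(i)})$ for a new uniform $t^{(i)}$. Otherwise let $Z_i$ be an independent standard normal variable. Given these choices, $Z$ is Gaussian with some correlation matrix $\Sigma$.

Condition (A2) holds if, for each $j\ge0$, at most $n^2e^{-\Lambda(2^{-j-1})}$ off-diagonal pairs are at distance less than $2^{-j}$. By Markov's inequality and (7), this fails with probability at most
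$$\varepsilon^2\Big(\sum_{0\le j<J}e^{\Lambda(2^{-j-1})}+\sum_{j\ge J}e^{-j^2}\Big).$$
For small $\varepsilon$ this is at most $p_0/2$, whatever $n$.

*Step 4: conclusion.* Given $(W,\zeta)$, the $X_i$ are i.i.d. with density $\frac12(1-\varepsilon+\varepsilon\nu+f_0)$. On $E$, this is exactly their law under the parameter
$$\theta=\frac{1-\varepsilon}2,\qquad f=\frac{f_0+\varepsilon\nu}{1+\varepsilon},\qquad\Sigma=I.$$
This parameter lies in $\Theta_n$ if $\varepsilon$ is small. Its values of $q(x_0)$ and $f(x_0)$ both exceed those of $(1/2,f_0)$ by at least $\varepsilon/2$.

Fix an estimator of either quantity. Let $e$ be the supremum over $\Theta_n$ of the probability that it errs by at least $\varepsilon/4$. Under the prior of Step 3, this error has probability at most $e+p_0/2$. By the identity of laws on $E$, it has probability at least $p_0(1-e)$. Hence $e\ge p_0/4$, and both risks are at least $p_0\varepsilon^2/64$. ∎

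### 5.4 Proof of Proposition 2

(i) Let $I=[-a,a]$, and define
$$\Delta_n=\inf_{u\in L^2(I;\mathbb C)}\big\{n^{-1/2}\|u\|_2+\|u^*-e^{iz_0\cdot}\|_w\big\}.$$
Replacing $u$ by $\operatorname{Re}(u+u(-\cdot))$ shows that $\inf_{\mathcal U}D_n\le2\Delta_n$.

The number $\Delta_n$ is the distance from $(0,e^{iz_0\cdot})$ to the subspace $\{(u,u^*)\}$ of $L^2(I)\times L^1(w\,d\xi)$, for the norm $n^{-1/2}\|\cdot\|_2+\|\cdot\|_w$. By the Hahn–Banach theorem, there is $b$ with $\|b\|_\infty\le1$ such that $F(z)=\int e^{i\xi z}b(\xi)w(\xi)\,d\xi$ satisfies
$$\|F\|_{L^2(I)}\le n^{-1/2},\qquad F(z_0)=\Delta_n .$$
Fix $r'\in(0,r)$. By Lemma 2(ii), $F$ is holomorphic and bounded by a constant on $\{|\operatorname{Im}z|\le r'\}$, and each of its derivatives is bounded by a constant on $I$. The Gagliardo–Nirenberg inequality on $I$ reads
$$\|F\|_\infty\le C_k\big(\|F\|_2+\|F\|_2^{1-1/(2k)}\|F^{(k)}\|_2^{1/(2k)}\big).$$
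As $k$ is arbitrary, $\sup_I|F|\le n^{-1/2+o(1)}$. The two-constants theorem [20, Section 4.3] gives
$$\Delta_n\le C\big(\sup_I|F|\big)^{\alpha_{r'}(z_0)}\le n^{-\alpha_{r'}(z_0)/2+o(1)}.$$
Formula (3) is continuous in $r$, so we may let $r'\uparrow r$.

(ii) Write $u=u_n^{\rm pol}$. Laplace's integral formula for Legendre polynomials gives $|L_k(\pm z_0)|\le\sqrt{(2k+1)/(2a)}\,(2z_0/a)^k$. Using $\sum_{k<N}(2k+1)=N^2\le4^N$, we obtain
$$\|u\|_2^2\le\frac2a\Big(\frac{4z_0}a\Big)^{2N}\le Cn^{1/(2\ell+1)},\qquad\|u\|_1\le2\Big(\frac{4z_0}a\Big)^N .$$
Also $\int uQ=Q(z_0)+Q(-z_0)$ for every polynomial $Q$ of degree less than $N$. Apply this to the Taylor polynomial of $z\mapsto e^{i\xi z}$. For every $A>0$,
$$|u^*(\xi)-2\cos(\xi z_0)|\le(\|u\|_1a^N+2z_0^N)\frac{|\xi|^N}{N!}\le4\frac{(4z_0|\xi|)^N}{N!}\le4e^{-AN}\exp(4z_0e^A|\xi|).$$
By Lemma 2(ii), the last exponential is integrable against $w$. It remains to fix $A$ so that $e^{-AN}\le1/n$. ∎

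### 5.5 Proofs of Theorem 3 and Corollary 1

*Upper bounds.* For $r>0$, combine Propositions 1 and 2 with $h=n^{-1/(2\beta+1)}$. For $r=0$, and for part (iii), it is enough that both risks are at most $\mathcal L^2$.

In Corollary 1 we have $d_{ij}\ge s_0$ for $i\ne j$. So (A2) holds with $B=1$, $\Lambda=\infty$ on $(0,s_0)$ and $\Lambda=0$ elsewhere. Theorem 1(ii) and Proposition 2(ii) prove the corollary.

*The classical lower bound.* Take $\Sigma=I$, $\theta=1/2$ and $h=n^{-1/(2\beta+1)}$. Compare $f_0$ with $f_0+ch^\beta\psi((\cdot-x_0)/h)$, where $\psi\in C_c^\infty$, $\int\psi=0$ and $\psi(0)=1$. Both are admissible for small $c$ and large $n$. Since $g\ge1/2$, the Kullback–Leibler divergence between the two samples is bounded. Hence $R_n^q\ge cn^{-2\beta/(2\beta+1)}$; see [26, Section 2.5].

It remains to prove that, for $r<\infty$,
$$R_n^q\ge n^{-\alpha_r(z_0)-o(1)},\qquad R_n^f\ge n^{-o(1)}.\tag{8}$$
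We build a function that is negligible on the window, and move it from the signal into the null component.

Fix $r_1>r$, $\varepsilon\in(0,1)$ and $a<a'<a_1$. For the bound on $R_n^q$ take $a_1<z_0$. For the bound on $R_n^f$ take $a'>z_0$. Let $\alpha$ be the harmonic measure of Section 4.2 with $(r_1,a_1)$ in place of $(r,a)$. The next lemma is proved in Section 5.6.

**Lemma 3.** *There are even functions $\Pi_n$, holomorphic and bounded by $1$ on $\{|\operatorname{Im}z|<r_1\}$ and nonnegative on $\mathbb R$, with two properties. First, $\Pi_n\le n^{-1/2}$ on $[-a_1,a_1]$ for large $n$. Second, $\log\Pi_n/\log n\to-(\frac12+\varepsilon)\alpha$ locally uniformly on $(a_1,\infty)$.*

Set $\sigma^2=\min\{\varepsilon/32,\,1/(\beta+3)\}$ and $F(z)=\Pi_n(z)e^{-z^2}\varphi_\sigma(z)$.

*Step 1: $F$ is a signed mixture of Gaussian densities.* Shifting the contour in the Fourier integral of $\Pi_n(z)e^{-z^2}$ gives
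$$F(z)=\int_0^\infty\eta(\xi)\cos(\xi z)\varphi_\sigma(z)\,d\xi,\qquad\eta\text{ real},\quad|\eta(\xi)|\le Ce^{-r_1\xi}.$$
For $s<\sigma$ and $\tilde\sigma^2=\sigma^2-s^2$, comparison of Fourier transforms shows that
$$\cos(\xi\,\cdot)\varphi_\sigma=\exp\Big(\frac{\sigma^2s^2\xi^2}{2\tilde\sigma^2}\Big)\Big[\cos\Big(\frac{\sigma^2\xi}{\tilde\sigma^2}\,\cdot\Big)\varphi_{\tilde\sigma}\Big]\star\varphi_s.\tag{9}$$
Let $s_k^2=r_1/k$. Since $r_1>r$, there is $k_0$ such that
$$s_k^2\le\sigma^2/2\quad\text{and}\quad\Lambda(s_k)\le r_1k\qquad(k\ge k_0).\tag{10}$$
Use (9) with $s=s_{k_0}$ for $\xi\le k_0$, and with $s=s_k$ for $\xi\in(k-1,k]$ when $k>k_0$. The exponent in (9) is then at most $r_1k/2+r_1^2/\sigma^2$. Integrating in $\xi$ yields real functions $F_k$ such that
$$F=\sum_{k\ge k_0}F_k\star\varphi_{s_k},\qquad|F_k(y)|\le Ce^{-r_1k/2}e^{-y^2/(2\sigma^2)}.\tag{11}$$

*Step 2: quadrature on random centres.* Put $k_1=\lceil4\log n/r_1\rceil$ and $y_n=2\sigma\sqrt{\log n}$. Restricting (11) to $k\le k_1$ and $|y|\le y_n$ changes $F$ by $O(n^{-2})$ in $L^1$.

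Let $m=\lceil n^\varepsilon\rceil$. Take independent $W_{kj}\sim\mathcal N(0,1-s_k^2)$ for $k_0\le k\le k_1$ and $j\le m$. Their densities are at least $cn^{-\varepsilon/4}$ on $[-y_n-2,y_n+2]$. Divide the line into cells of length $\Delta=n^{-\varepsilon/2}$. Let $E$ be the event that, for every $k$, each cell contained in this interval contains some $W_{kj}$. For given $k$, such a cell is empty with probability at most $\exp(-cn^{\varepsilon/4})$. Hence $\mathbb P(E)\to1$.

Work on $E$, and let $J=\lceil5/\varepsilon\rceil$. Given $k$ and $|y|\le y_n$, take one centre $W_{kj}$ in every second cell, starting from the cell of $y$, until $J$ centres are chosen. They are at least $\Delta$ apart and within $2J\Delta$ of $y$. Their Lagrange interpolation weights $l_j(y)$ at $y$ are therefore bounded by $(2J)^J$. These weights reproduce polynomials of degree less than $J$. Since $\|\varphi_s^{(J)}\|_1=Cs^{-J}$, Taylor's formula in $L^1$ gives
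$$\Big\|\varphi_{s_k}(\cdot-y)-\sum_jl_j(y)\varphi_{s_k}(\cdot-W_{kj})\Big\|_1\le C(\Delta/s_k)^J=O(n^{-2}).$$
Integrate against $F_k(y)\,dy$ and sum over $k$. We obtain measurable coefficients $c_{kj}=c_{kj}(W)$ such that, on $E$,
$$\sum_j|c_{kj}|\le Ce^{-r_1k/2},\qquad\Big\|F-\sum_{k,j}c_{kj}\varphi_{s_k}(\cdot-W_{kj})\Big\|_1\le Cn^{-2}.\tag{12}$$
Outside $E$, set $c_{kj}=0$.

*Step 3: two signals.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-a',a']$ and to $1$ outside $(-a_1,a_1)$. Define $\Psi$ on $[0,1]$ by $\Psi\circ p=\chi F/\varphi$ and $\Psi(0)=0$.

By Cauchy's estimates, each derivative of $\Pi_n$ is bounded on $\mathbb R$, uniformly in $n$. For $z>0$ we have $d/dx=-(2\varphi(z))^{-1}d/dz$, so
$$|\Psi^{(k)}(p(z))|\le C(1+z)^k\varphi(z)^{-k-1}\varphi_\sigma(z).$$
For $k\le\lceil\beta\rceil$ the right-hand side tends to $0$ at infinity, because $\sigma^{-2}>k+1$. Thus $\|\Psi\|_{C^\beta}\le C$. With $\gamma=m^{-3}$, put
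$$\theta_0=\tfrac12,\quad q_0=\tfrac12f_0,\qquad\theta_1=\tfrac12+\gamma\int\chi F,\quad q_1=q_0-\gamma\Psi,\quad f_1=\frac{q_1}{1-\theta_1}.$$
We have $\int_0^1\Psi=\int\chi F$. Moreover $f_0$ is bounded below on $[0,p(a')]$, which contains the support of $\Psi$. So $(\theta_1,f_1)$ satisfies (A3) for large $n$.

*Step 4: two priors on $\Sigma$.* Under hypothesis $\iota\in\{0,1\}$, the signal parameters are $(\theta_\iota,f_\iota)$. Independently of $W$, draw independent weights
$$v_{kj}\ \text{uniform on }[0,M_k],\qquad M_k=m^{-2}e^{-r_1k/2}.$$
Their sum is $O(1/m)$. Assign each index $i$ independently to block $(k,j)$ with probability $v_{kj}/\theta_\iota$, and otherwise to no block. Let the $\zeta_i$ be independent standard normal variables. Set $Z_i=W_{kj}+s_k\zeta_i$ in block $(k,j)$, and $Z_i=\zeta_i$ outside the blocks.

Given the assignment, $Z$ is Gaussian with standard marginals. Two distinct indices are at distance $s_k$ if they share a block of level $k$, and at distance $1$ otherwise. By (10), the expected number of off-diagonal pairs at distance at most $s_k$ is bounded by
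$$n^2\sum_{k'\ge k}m(2M_{k'})^2\le Cn^2m^{-3}e^{-\Lambda(s_k)}.$$
As $\Lambda$ is monotone, it suffices to check (A2) at the values $s_k$. By Markov's inequality, (A2) holds with probability $1-O(k_1m^{-3})$, which tends to $1$.

*Step 5: the hypotheses are indistinguishable.* Given $(v,W)$, the $X_i$ are i.i.d. Their law is the image under $p$ of the density
$$\Gamma_\iota(v,W)=\Big(\theta_\iota-\sum_{k,j}v_{kj}\Big)\varphi+\sum_{k,j}v_{kj}\varphi_{s_k}(\cdot-W_{kj})+(q_\iota\circ p)\,\varphi\ \ge\ \varphi/4 .$$
Couple the hypotheses by using the same $W$ and setting $v^1_{kj}=v^0_{kj}+\gamma c_{kj}$ modulo $M_k$. Given $W$, the vector $v^1$ is again uniform. It is therefore independent of $W$, as required. By (12), a reduction modulo $M_k$ occurs with probability at most
$$\sum_{k,j}\gamma|c_{kj}|/M_k=O(k_1/m)\to0 .$$
When $E$ holds and no reduction occurs, (12) gives $\Gamma_1(v^1,W)-\Gamma_0(v^0,W)=U_1+U_2$, where
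$$U_1=\gamma\Big\{(1-\chi)F-\varphi\int(1-\chi)F\Big\},\qquad\|U_2\|_1=O(n^{-2}).$$
By Lemma 3, $|U_1|\le C\gamma n^{-1/2}\varphi$. Distinguishing which of $|U_1|$ and $|U_2|$ is larger, we have $(\sqrt{\Gamma_1}-\sqrt{\Gamma_0})^2\le4U_1^2/\Gamma_0+2|U_2|$. The squared Hellinger distance is thus $O(\gamma^2/n+n^{-2})=o(1/n)$. Consequently, the total variation distance between the laws of $(X_1,\dots,X_n)$ under the two hypotheses tends to $0$.

*Step 6: conclusion.* Both priors are carried by $\Theta_n$ up to a probability $o(1)$. By Le Cam's two-hypothesis bound [26, Chapter 2], for large $n$ each minimax risk is at least one tenth of the squared difference between the two target values.

If $a_1<z_0$, then
$$q_0(x_0)-q_1(x_0)=\gamma F(z_0)/\varphi(z_0)=n^{-3\varepsilon-(1/2+\varepsilon)\alpha(z_0)+o(1)}.$$
Let $\varepsilon\to0$, $a_1\to a$ and $r_1\to r$. By (3), $\alpha(z_0)\to\alpha_r(z_0)$, including when $r=0$. This proves the first bound in (8).

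If $a'>z_0$, then $q_1(x_0)=q_0(x_0)>0$. Since $F\ge0$, for every $y>a_1$,
$$f_1(x_0)-f_0(x_0)\ge c\gamma\int_y^{y+1}F\ge n^{-3\varepsilon-(1/2+\varepsilon)\alpha(y)+o(1)}.$$
Letting $y\to\infty$ and then $\varepsilon\to0$ proves the second bound. ∎

### 5.6 Proofs of technical results

#### Proof of Lemma 2

(i) Let $\omega(\xi)=\sup_{0<s<1}\min\{\Lambda(s),s^2\xi^2\}\le\xi^2$. Splitting the integral that defines $w^2$ at $t=s^2\xi^2$ gives $w(\xi)^2\le e^{-\Lambda(s)}+e^{-s^2\xi^2}$. Hence $w^2\le2e^{-\omega}$. Moreover $\omega(\xi)/\xi^2\ge s^2$ whenever $0<\xi\le\sqrt{\Lambda(s)}/s$. By the layer-cake formula,
$$\int_0^\infty\frac{\omega(\xi)}{\xi^2}\,d\xi\ge\int_0^12s\,\frac{\sqrt{\Lambda(s)}}s\,ds=\infty .$$
The interval $(0,1)$ contributes at most $1$ to the left-hand side, which proves (i).

(ii) There is $r''>r'$ such that $\Lambda(s)\ge r''^2/s^2-C$ for all $s>0$. With $\eta=(r'/r'')^2<1$, we have $\eta t+r''^2\xi^2/t\ge2r'|\xi|$. Therefore $w(\xi)^2\le e^C(1-\eta)^{-1}e^{-2r'|\xi|}$. ∎

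#### Proof of (3)

The function $Q(z)=\cosh(\pi z/r)-\cosh(\pi a/r)$ has no zero in $\{0<\operatorname{Im}z<r\}$. On this set define $U(z)=\operatorname{Re}\int_z^{+\infty}Q^{-1/2}$, with the branch that is positive on $(a,\infty)$. The function $U$ is harmonic, bounded, and continuous up to the boundary.

On the line $\operatorname{Im}z=r$ and on $(-a,a)$ we have $Q<0$. So $U$ equals $0$ on the former and $U(a)$ on the latter. On the rest of the real axis $Q>0$, so the normal derivative of $U$ vanishes. The even reflection of $U/U(a)$ is therefore $\alpha_r$.

Finally, $Q(t)=2\sinh\frac{\pi(t+a)}{2r}\sinh\frac{\pi(t-a)}{2r}$. This gives $Q(t+y)\ge e^{\pi y/r}Q(t)$ for $t>a$ and $y\ge0$, and the inequality in (3) follows. ∎

#### Proof of Lemma 3

Extend $\alpha$ by $1$ on $I_1=[-a_1,a_1]$. It is even, continuous and superharmonic in the strip, and harmonic outside $I_1$. It tends to $0$ at the boundary and at infinity. The Green function of the strip with a real pole $t$ is $\mathcal G(z-t)$, where $\mathcal G(z)=-\log|\tanh(\pi z/(4r_1))|$. By the Riesz decomposition theorem [20], $\alpha=\mathcal G\star\mu$ for a finite positive measure $\mu$ on $I_1$, of mass $|\mu|$.

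Choose measures $\mu_N=(|\mu|/N)\sum_{k\le N}\delta_{t_k}$ on $I_1$ converging weakly to $\mu$. Then $\mathcal G\star\mu_N\to\alpha$ locally uniformly on $\mathbb R\setminus I_1$.

On $I_1$, for each $M$, we have $\mathcal G\star\mu_N\ge\min(\mathcal G,M)\star\mu_N$. The right-hand side converges uniformly to $\min(\mathcal G,M)\star\mu$. By Dini's theorem, this limit increases to $1$ uniformly on $I_1$ as $M\to\infty$. Hence $\liminf_N\inf_{I_1}\mathcal G\star\mu_N\ge1$.

Take $N=\lceil(\frac12+\varepsilon)|\mu|(\log n)/4\rceil$ and
$$\Pi_n(z)=\prod_{k\le N}\tanh^2\frac{\pi(z-t_k)}{4r_1}\,\tanh^2\frac{\pi(z+t_k)}{4r_1}.$$
On the real line, $-\log\Pi_n(z)=(2N/|\mu|)\{\mathcal G\star\mu_N(z)+\mathcal G\star\mu_N(-z)\}$. All the stated properties follow. ∎
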